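\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newenvironment{remark}{\par\medskip\noindent\textbf{Remark.} }{\par\medskip}
\newcommand{\EndProof}{\hfill$\Box$\par}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ltwo}{\mathsf{L}^2}
\newcommand{\Rhat}{\widehat{\mathsf{R}}}
\newcommand{\Ra}{\mathsf{R}_\alpha}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Jn}{\mathcal{J}_n}
\newcommand{\Jmax}{\overline{J}}
\newcommand{\ti}{\tau_\infty}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A note on the Power of an Adaptive Goodness--of--Fit Test\\ in Random Design Regression: a Leave--One--Out Proof}
\author{Claude}
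\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an i.i.d.\ sample from the model $Y=f(X)+\varepsilon$, Brutti \cite{Brutti} tests ``$f=f_0$'' by aggregating U--statistics built on warped wavelets. His main theorem describes alternatives against which the test has a prescribed power. We prove it in half a page from one observation: the variance of each statistic is at most a constant times $1/n$ times the mean squared distance from $f_0$ of a leave--one--out projection estimator. The proof uses no Hoeffding decomposition, no exponential inequality and no property of wavelets, and the errors may be unbounded. We also recover the adaptive separation rates by a short counting argument. The printed theorem needs a correction when the null quantiles are negative. We prove the statement that its original proof arrives at, and show by an example that the correction cannot be dropped.

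\medskip\noindent\emph{Keywords:} Nonparametric Regression; Random Design; Goodness--of--fit; Adaptive test; Efron--Stein inequality; Separation Rates.
\end{abstract}

\section{Introduction}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, $n\ge2$, be independent copies of a pair $(X,Y)$ such that
\[
Y=f(X)+\varepsilon,\qquad \Exp(\varepsilon|X)=0,\qquad \Exp(\varepsilon^2|X)=\sigma^2(X),
\]
where $X$ has a known distribution $G_X$ on $[0,1]$. Given $f_0\in\Ltwo(G_X)$, we wish to decide whether $f=f_0$. The test of Brutti \cite{Brutti} estimates the squared distance between $f$ and $f_0$ at several resolution levels of the warped wavelet basis of Kerkyacharian and Picard \cite{KP}, and rejects if one of the estimates is too large. It descends from the procedures of Baraud, Huet and Laurent \cite{BHL} and of Fromont and Laurent \cite{FL}. The main result of \cite{Brutti}, Theorem 2.1, is a finite sample guarantee on the power. Its Corollary 2.2 deduces separation rates, with the $\log\log n$ factor that Spokoiny \cite{Spok} identified as the cost of adaptation.

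The proof in \cite{Brutti} follows \cite{FL}. The centered statistic is split into a degenerate U--statistic and two linear terms. Bernstein's inequality handles the linear terms. The degenerate one requires the exponential inequality of Gin\'e, Lata{\l}a and Zinn \cite{GLZ} or of Houdr\'e and Reynaud--Bouret \cite{HRB}, and hence estimates of four norms of the wavelet kernel.

For related tests it is well known that Chebyshev's inequality is enough to bound the Type II error: see Fromont, Laurent and Reynaud--Bouret \cite{FLR}, Comminges and Dalalyan \cite{CD}, and Kim, Balakrishnan and Wasserman \cite{KBW}. The closest such work is that of Bui \cite{Bui}, who treats $f_0=0$ with independent Gaussian errors. On this route one usually expands the variance of a U--statistic according to the indices shared by two pairs, and then estimates each of the resulting kernel integrals.

We keep Chebyshev's inequality and dispense with the expansion. As a function of one observation, the whole statistic, its linear part included, has the form $Y_1w(X_1)+\text{constant}$. The Efron--Stein inequality \cite{ES} then reduces the theorem to two uses of the obvious bound on the variance of $Yw(X)$. Efron--Stein has been applied to estimators of quadratic functionals before, for instance by Singh, Sriperumbudur and P\'oczos \cite{SSP}.

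The separation rates need, in addition, a bound on a high quantile under the null. So as not to fall back on \cite{GLZ,HRB}, we derive it by counting the terms of an even moment. The method is classical, see Major \cite{Major}. Sorting the terms by their numbers of vertices and of components is an idea found in Schudy and Sviridenko \cite{SS}. This part plays no role in the proof of the theorem.

Section \ref{sec:test} recalls the test and states the results, Section \ref{sec:disc} comments on them, and Section \ref{sec:proofs} gives the proofs. The entire proof of the theorem is Section \ref{sec:proofteo}.

\section{A Goodness--of--Fit Test}\label{sec:test}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\Ltwo(G_X)$, $\Prob_f$ for the law of the sample, and
\[
\ti=\|f\|_\infty^2+\|\sigma^2\|_\infty .
\]
For $J\in\Jn=\{0,\dots,\Jmax(n)\}$, let $S_J$ be a subspace of $\Ltwo(G_X)$ with orthonormal basis $e_{J,1},\dots,e_{J,D_J}$. Let $\Pi_J$ be the orthogonal projection onto $S_J$, and $K_J(x,x')=\sum_ke_{J,k}(x)e_{J,k}(x')$ its kernel. Define
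\[
\widehat\theta_{n,J}=\frac1{n(n-1)}\sum_{i\ne j}Y_iY_jK_J(X_i,X_j),\qquad
\Rhat_{n,J}=\widehat\theta_{n,J}+\|f_0\|^2-\frac2n\sum_{i=1}^nY_if_0(X_i).
\]
Let $r_{n,J}(u)=\inf\{t:\Prob_{f_0}\{\Rhat_{n,J}>t\}\le u\}$ be the null quantiles. For $\alpha\in(0,1)$, put
\[
u_\alpha=\sup\Big\{u\in(0,1):\Prob_{f_0}\big\{\max_{J\in\Jn}[\Rhat_{n,J}-r_{n,J}(u)]>0\big\}\le\alpha\Big\}.
\]
The test rejects when $\Ra=\max_{J\in\Jn}[\Rhat_{n,J}-r_{n,J}(u_\alpha)]$ is positive.

\subsection{Power of the Test}

The theorem holds for any design distribution and any choice of the subspaces.

\begin{teo}\label{teo:power}
Let $f_0\in\Ltwo(G_X)$ and $\ti<\infty$. Fix $\beta\in(0,1)$, $\gamma\in(0,2)$, and any numbers
\begin{equation}\label{eq:V}
\V_{n,J}(\beta)\ge\frac{\ti}{n}\left\{\sqrt{\frac{8D_J}{\beta}}+\frac{8}{\gamma\beta}\right\}.
\end{equation}
Then $\Prob_f\{\Ra\le0\}\le\beta$ as soon as, for some $J\in\Jn$,
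\begin{equation}\label{eq:A}
\big(1-\tfrac\gamma4\big)\|f-f_0\|^2>\big(1+\tfrac\gamma4\big)\|f-\Pi_Jf\|^2+r_{n,J}(u_\alpha)+\V_{n,J}(\beta).
\end{equation}
In particular, with $[x]_+=\max(x,0)$, this is the case if
\begin{equation}\label{eq:B}
\|f-f_0\|^2>(1+\gamma)\inf_{J\in\Jn}\Big\{\|f-\Pi_Jf\|^2+\big[r_{n,J}(u_\alpha)+\V_{n,J}(\beta)\big]_+\Big\}.
\end{equation}
\end{teo}

In \cite{Brutti} the errors are bounded by a constant $M$, the design has a density, and $e_{J,k}=\phi_{J,k}\circ G_X$ for compactly supported scaling functions $\phi_{J,k}$ orthonormal on $[0,1]$. For some constants $A,L\ge1$, each $\phi_{J,k}$ is bounded by $A2^{J/2}$ and vanishes outside a set of measure $L2^{-J}$, and at most $L$ of them are nonzero at any point. Since $G_X(X)$ is uniform, with $\kappa=A^2L^2$ we have
\begin{equation}\label{eq:loc}
|K_J(x,x')|\le\kappa2^J,\qquad \int|K_J(x,x')|\,\mathrm dG_X(x')\le\kappa .
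\end{equation}
In particular $D_J=\Exp K_J(X,X)\le\kappa2^J$. The quantity used in \cite{Brutti},
\begin{equation}\label{eq:VB}
\V_{n,J}(\beta)=\frac{C_1}{n}\Big\{\ti\sqrt{2^J}+\frac{M^2}{n}2^J\Big\}+\frac{C_2}{n},
\end{equation}
therefore satisfies \eqref{eq:V} with $C_1=\sqrt{8\kappa/\beta}$ and $C_2=8\ti/(\gamma\beta)$, even if the term in $M^2$ is deleted. As in \cite{Brutti}, constants may depend on the wavelet.

\begin{remark}
Condition \eqref{eq:A}, with $\V_{n,J}$ of the form \eqref{eq:VB}, is the one reached at the end of the proof in \cite{Brutti}. The condition printed in the statement there is \eqref{eq:B} \emph{without the positive part}. Theorem \ref{teo:power} contains that statement whenever $r_{n,J}(u_\alpha)+\V_{n,J}(\beta)\ge0$ at a minimizing index. However, $\Rhat_{n,J}$ has null mean $-\|f_0-\Pi_Jf_0\|^2$, so its quantiles can be negative. The printed condition then need not imply \eqref{eq:A}, and Section \ref{sec:example} shows that it does not guarantee the stated power.
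\end{remark}

\subsection{Uniform Separation Rates}

For $s,R,M>0$, consider the approximation class
\[
\mathcal A^s(R,M,G_X)=\big\{w:\ \|w\|_\infty\le M,\ \ \|w-\Pi_Jw\|^2\le R^22^{-2Js}\text{ for all }J\big\}.
\]
The separation rate of the test over this class is the infimum of the $\rho>0$ such that $\Prob_f\{\Ra\le0\}\le\beta$ for all its members with $\|f-f_0\|\ge\rho$.

\begin{cor}\label{cor:rates}
Assume \eqref{eq:loc}, that $f_0$ is bounded, and that $|\varepsilon|\le M$ under both hypotheses. Let $n\ge16$, $\ell=\log\log n$ and $\Jmax(n)=\lfloor\log_2(n^2/\ell^3)\rfloor$. There is a constant $C=C(s,\alpha,\beta,M,\|f_0\|_\infty,\kappa)$ such that $\Prob_f\{\Ra\le0\}\le\beta$ for every $f\in\mathcal A^s(R,M,G_X)$ with
\[
\|f-f_0\|^2>C\left\{R^{\frac2{4s+1}}\Big(\frac{\sqrt\ell}{n}\Big)^{\frac{4s}{4s+1}}+R^2\Big(\frac{\ell^3}{n^2}\Big)^{2s}+\frac\ell n\right\}.
\]
If $\ell^s\sqrt{\ell/n}\le R\le n^{2s}/\ell^{3s+1/2}$, the separation rate is at most $\sqrt{3C}\,R^{\frac1{4s+1}}(\sqrt\ell/n)^{\frac{2s}{4s+1}}$.
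\end{cor}

This is Corollary 2.2 of \cite{Brutti}, where the last exponent is misprinted as $2s/(2s+1)$; compare \cite[Corollary 1]{FL}.

\subsection{An Example with Negative Quantiles}\label{sec:example}

Let $\Phi$ be the standard normal distribution function.

\begin{prop}\label{prop:example}
Take the uniform design, the Haar system, $\varepsilon=0$, and any $\Jmax(n)=O(\log n)$. Let $\alpha<1/2$ and $z=\Phi^{-1}(1-\alpha)$. There are functions $f_0,f$, depending on $n$, with $\|f_0\|_\infty=\ti=1$ and the following two properties.
\begin{enumerate}
\item For any $\gamma\in(0,2)$ and any constants $C_1,C_2,M$ in \eqref{eq:VB}, condition \eqref{eq:B} without the positive part holds for all large $n$.
\item $\Prob_f\{\Ra\le0\}\to\Phi(-z/2)$ as $n\to\infty$.
\end{enumerate}
\end{prop}

The constants in \cite{Brutti} depend on $f_0$ and $f$ only through $\|f_0\|_\infty$ and $\ti$. Hence no choice of them makes the printed statement true for $\beta<\Phi(-z/2)$. At level $\alpha=0.05$ this covers every $\beta\le0.2$.

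\section{Discussion}\label{sec:disc}

The discussion in \cite{Brutti} lists the uniform bound on the errors among the hypotheses one would like to relax. Theorem \ref{teo:power} needs only a bounded conditional variance, and it does not ask $f_0$ to be bounded. Boundedness and the localization \eqref{eq:loc} are needed only to estimate the null quantiles in Corollary \ref{cor:rates}. The design distribution must still be known.

The statements in \cite{Brutti} leave the dependence of the constants on $\beta$ unspecified. Ours are polynomial in $1/\beta$, while those that can be read from the original proof are polynomial in $\log(1/\beta)$. Even this finer dependence does not require \cite{GLZ,HRB}, since Lemma \ref{lem:tail} below is, up to constants, the tail bound for which the original proof invokes them.

\section{Proofs for Section \ref{sec:test}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{teo:power}}\label{sec:proofteo}

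Fix $J$ satisfying \eqref{eq:A} and drop the indices $n,J$. Put $d=\|f-f_0\|$, $b=\|f-\Pi f\|$ and $r=r_{n,J}(u_\alpha)$. Conditioning on $X$ shows that, for every $w\in\Ltwo(G_X)$,
\begin{equation}\label{eq:basic}
\Exp[Yw(X)]=\langle f,w\rangle,\qquad \Var[Yw(X)]\le\ti\|w\|^2 .
\end{equation}
In particular $\Exp\Rhat=\|\Pi f\|^2+\|f_0\|^2-2\langle f,f_0\rangle=d^2-b^2$.

\subsubsection{Control of the variance}

Let $\widehat f=\sum_k\big[\frac1{n-1}\sum_{j\ge2}Y_je_k(X_j)\big]e_k$ be the projection estimator computed without $Z_1$. By \eqref{eq:basic} its mean is $\Pi f$, and each of its $D$ coefficients has variance at most $\ti/(n-1)$. The terms of $\Rhat$ that involve $Z_1$ add up to
\[
\frac2n\,Y_1\,(\widehat f-f_0)(X_1).
\]
Since $\Rhat$ is symmetric in the observations, the Efron--Stein inequality\footnote{If $T$ is a square integrable function of independent $Z_1,\dots,Z_n$, then $\Var T\le\sum_i\Exp\Var(T|Z_{-i})$, where $Z_{-i}$ omits $Z_i$. Here is the usual proof \cite[Theorem 3.1]{BLM}. The variable $T-\Exp T$ is the sum of the orthogonal martingale increments $\Exp[T-\Exp(T|Z_{-i})\,|\,Z_1,\dots,Z_i]$, and conditioning does not increase second moments.} and a second use of \eqref{eq:basic} give
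\begin{equation}\label{eq:var}
\Var\Rhat\le n\,\Exp\Var(\Rhat\,|\,Z_2,\dots,Z_n)\le\frac{4\ti}{n}\,\Exp\|\widehat f-f_0\|^2
\le\frac{4\ti}{n}\Big\{\|\Pi f-f_0\|^2+\frac{\ti D}{n-1}\Big\}.
\end{equation}

\subsubsection{Conclusion}

Let $t=\sqrt{\ti/(n\beta)}$. We use $\|\Pi f-f_0\|\le d+b$ and $n-1\ge n/2$, then $2tx\le\frac\gamma4x^2+\frac4\gamma t^2$, and finally \eqref{eq:A}:
\[
\sqrt{\frac{\Var\Rhat}{\beta}}\le2t(d+b)+\frac{\ti}{n}\sqrt{\frac{8D}{\beta}}
\le\frac\gamma4(d^2+b^2)+\V(\beta)<d^2-b^2-r=\Exp\Rhat-r .
\]
By Chebyshev's inequality, $\Prob_f\{\Ra\le0\}\le\Prob_f\{\Rhat\le r\}\le\beta$. Lastly, \eqref{eq:B} implies \eqref{eq:A} because $(1-\frac\gamma4)(1+\gamma)\ge1+\frac\gamma4$ for $\gamma\in(0,2)$.
\EndProof

\begin{remark}
The positive part in \eqref{eq:B} may be omitted if $2t\|f_0-\Pi_Jf_0\|$ is added to $\V_{n,J}(\beta)$. Indeed, that condition gives $\Exp\Rhat-r>\frac{\gamma}{1+\gamma}d^2+\V(\beta)+2t\|f_0-\Pi f_0\|$. The right side is at least $(\Var\Rhat/\beta)^{1/2}$, by the same computation with $\|\Pi f-f_0\|\le d+\|f_0-\Pi f_0\|$. So the statement printed in \cite{Brutti} also holds, whatever the sign of the quantile, when $f_0\in S_J$ at a minimizing index.
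\end{remark}

\subsection{Proof of Corollary \ref{cor:rates}}

For $\mathbf z=(x,y)$ and $\mathbf z'=(x',y')$, define
\[
g(\mathbf z,\mathbf z')=yy'K_J(x,x')-y\,\Pi_Jf(x)-y'\,\Pi_Jf(x')+\|\Pi_Jf\|^2,
\]
and $\widetilde U_{n,J}=\frac{2}{n(n-1)}\sum_{i<j}g(Z_i,Z_j)$. By \eqref{eq:basic}, $\Exp g(\mathbf z,Z_1)=0$ for every $\mathbf z$. The next lemma is proved in Section \ref{sec:prooflem}.

\begin{lem}\label{lem:tail}
Assume \eqref{eq:loc} and $|Y|\le B$. For every even integer $p\ge2$,
\[
\Prob_f\left\{|\widetilde U_{n,J}|>\frac{10^3\kappa}{n}\Big[\ti\sqrt{2^Jp}+\ti p+\frac{B^22^Jp^2}{n}\Big]\right\}\le\mathrm e^{-p}.
\]
\end{lem}

Below, $\lesssim$ hides constants depending only on $s,\alpha,\beta,M,\|f_0\|_\infty,\kappa$. Note that $\ell\ge1$.

\subsubsection{Upper bound for the quantiles}

Let $\alpha_n=\alpha/(\Jmax(n)+1)$. A union bound gives $u_\alpha\ge\alpha_n$. Let $p$ be the least even integer with $2\mathrm e^{-p}\le\alpha_n$, so that $2\le p\lesssim\ell$. We work under the null, where $|Y|\le B=M+\|f_0\|_\infty$ and $\ti\le B^2$. With $b_0=\|f_0-\Pi_Jf_0\|$, the definitions give
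\[
\Rhat_{n,J}=\widetilde U_{n,J}+\frac1n\sum_{i=1}^n(W_i+b_0^2),\qquad W_i=2Y_i(\Pi_Jf_0-f_0)(X_i).
\]
Put $\lambda=1/(4\kappa B^2)$. By \eqref{eq:loc}, $\|\Pi_Jf_0\|_\infty\le\kappa B$, so $|\lambda W_i|\le1$. Also $\Exp W_i=-2b_0^2$ and $\lambda\Exp W_i^2\le b_0^2$. Since $\mathrm e^x\le1+x+x^2$ on $[-1,1]$, we get $\Exp\,\mathrm e^{\lambda W_i}\le\mathrm e^{-\lambda b_0^2}$. By Markov's inequality, the average above exceeds $p/(\lambda n)$ with probability at most $\mathrm e^{-p}$. Together with Lemma \ref{lem:tail}, this yields
\[
r_{n,J}(u_\alpha)\le r_{n,J}(\alpha_n)\lesssim\frac{\sqrt{2^J\ell}}{n}+\frac\ell n+\frac{2^J\ell^2}{n^2}.
\]
The third term is at most the first, because $2^J\le n^2/\ell^3$.

\subsubsection{Separation rates}

For $f\in\mathcal A^s(R,M,G_X)$ we have $\ti\le2M^2$. Take $\gamma=1$ and equality in \eqref{eq:V}. The right side of \eqref{eq:B} is then
\[
\lesssim\min_{J\in\Jn}\Big\{R^22^{-2Js}+\frac{\sqrt{2^J\ell}}{n}\Big\}+\frac\ell n .
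\]
Let $x=(nR^2/\sqrt\ell)^{2/(4s+1)}$. Both $R^2x^{-2s}$ and $\sqrt{x\ell}/n$ equal $\Delta=R^{2/(4s+1)}(\sqrt\ell/n)^{4s/(4s+1)}$. Choose the least $J\in\Jn$ with $2^J\ge x$, or $J=\Jmax(n)$ if there is none. Then $\min\{x,n^2/(2\ell^3)\}\le2^J\le\max\{1,2x\}$, whence
\[
R^22^{-2Js}\le\Delta+4^sR^2(\ell^3/n^2)^{2s},\qquad \sqrt{2^J\ell}/n\le\sqrt2\,\Delta+\ell/n .
\]
Theorem \ref{teo:power} now gives the first claim. The two bounds on $R$ are equivalent to $\ell/n\le\Delta$ and $R^2(\ell^3/n^2)^{2s}\le\Delta$, which gives the second.
\EndProof

\subsection{Proof of Lemma \ref{lem:tail}}\label{sec:prooflem}

Set $a(y)=(|y|+\|f\|_\infty)/2$ and $h=(|K_J|+\kappa)/(2\kappa)$. Since $\|\Pi_Jf\|_\infty\le\kappa\|f\|_\infty$ and $\|\Pi_Jf\|\le\|f\|_\infty$,
\[
|g(\mathbf z,\mathbf z')|\le8\kappa\,a(y)a(y')h(x,x'),\qquad h\le2^J,\qquad\int h(x,x')\,\mathrm dG_X(x')\le1 .
\]
Moreover $a(Y)\le B$ and $\Exp[a(Y)^2|X]\le\ti$.

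Let $Q=\sum_{i<j}g(Z_i,Z_j)$ and expand $\Exp Q^p$. Each term is indexed by a list of $p$ pairs $\{i,j\}$, which we view as the edges of a multigraph on the indices that occur. The term vanishes if some vertex has degree one. So consider a list with $v$ vertices, all of degree at least two.

\subsubsection{A bound for one term}

Any $m$ vertices meet at least $m$ edges. By Hall's marriage theorem, we can match the vertices with distinct edges containing them. Write $\{i,\pi(i)\}$ for the edge matched with $i$. The map $\pi$ has no fixed point, so its number $c$ of cycles satisfies $2c\le v\le p$. Choose a root on each cycle. The $v-c$ edges matched with the other vertices form a forest of $c$ rooted trees, and $\pi$ sends each root into its own tree.

Bound each factor $|g|$ as above and condition on the design. A vertex of degree $q\ge2$ contributes $\Exp[a(Y_i)^q|X_i]\le\ti B^{q-2}$, and the degrees sum to $2p$. Next use $h\le2^J$ on the $p-v+c$ edges outside the forest. Integrating one leaf at a time shows that the product of $h$ over the forest has mean at most $1$. The term is therefore at most
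\begin{equation}\label{eq:term}
(8\kappa)^p\,\ti^v\,B^{2(p-v)}\,2^{J(p-v+c)} .
\end{equation}

\subsubsection{A bound for the number of terms}

For given $v$ and $c$, the list is determined by the following choices:
\begin{itemize}
\item the vertices and the roots, in at most $(n^v/v!)\,2^v$ ways;
\item the values of $\pi$ off the roots, in at most $p^{v-c}$ ways;
\item the values of $\pi$ at the roots, in at most $2^v$ ways, since this bounds the product of the sizes of the trees;
\item the positions of the matched edges in the list, in at most $p^v$ ways;
\item the other $p-v$ entries, in at most $p^{2(p-v)}$ ways.
\end{itemize}
As $p^v/v!\le\mathrm e^p$, there are at most $(4\mathrm e)^pn^vp^{2p-v-c}$ such lists.

\subsubsection{Conclusion}

Multiplying this count by \eqref{eq:term} and summing over $v$ and $c$, we find
\begin{align*}
\Exp Q^p&\le(32\mathrm e\kappa)^p\sum_{2\le2c\le v\le p}\big(n\ti\sqrt{2^Jp}\big)^{2c}\,(n\ti p)^{v-2c}\,(B^22^Jp^2)^{p-v}\\
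&\le(32\mathrm e\kappa)^p\big(n\ti\sqrt{2^Jp}+n\ti p+B^22^Jp^2\big)^p,
\end{align*}
because the summands are distinct monomials of the multinomial expansion. The lemma follows from Markov's inequality, $|\widetilde U_{n,J}|\le4|Q|/n^2$ and $128\mathrm e^2<10^3$.
\EndProof

\subsection{Proof of Proposition \ref{prop:example}}

Let $m=\sqrt n$ and $m'=m-\frac32z\sqrt m$, with $n$ large enough that $m'>0$. In each dyadic interval of length $2^{-\Jmax(n)}$, let $f_0$ equal $1$ on the first fraction $m/(2n)$, $-1$ on the last such fraction, and $0$ in between. Define $f$ in the same way with $m'$ in place of $m$. Both functions are orthogonal to $S_J$ for all $J\in\Jn$, and
\[
n\|f_0\|^2=m,\qquad n\|f-\Pi_Jf\|^2=m',\qquad n\|f-f_0\|^2=\tfrac32z\sqrt m .
\]
The sum $N=\sum_iY_if_0(X_i)$ is binomial, with parameters $(n,m/n)$ under $f_0$ and $(n,m'/n)$ under $f$. The Haar kernel is nonnegative, so under either law $\Exp|\widehat\theta_{n,J}|\le\|\Pi_J(|f_0|)\|^2=1/n$. Thus $\Exp\max_Jn|\widehat\theta_{n,J}|=O(\log n)=o(\sqrt m)$, and
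\[
T_J=\frac{n\Rhat_{n,J}+m}{2\sqrt m}=\frac{m-N}{\sqrt m}+o_{\Prob}(1)\qquad\text{uniformly in }J\in\Jn .
\]
By the central limit theorem, both $\min_JT_J$ and $\max_JT_J$ converge in law to $\mathcal N(0,1)$ under $f_0$, and to $\mathcal N(\frac32z,1)$ under $f$.

For fixed $u$, the null $(1-u)$ quantile of $T_J$ therefore tends to $\Phi^{-1}(1-u)$ uniformly in $J$, and the probability in the definition of $u_\alpha$ tends to $u$. Both are monotone in $u$. Hence $u_\alpha\to\alpha$, and
\[
n\,r_{n,J}(u_\alpha)=-m+(2z+o(1))\sqrt m\qquad\text{uniformly in }J\in\Jn .
\]
It follows that $\Prob_f\{\Ra\le0\}\to\Phi(z-\frac32z)$, which is the second property. At $J=0$, \eqref{eq:VB} gives $n\V_{n,0}(\beta)=O(1)$, so
\[
n\big\{\|f-\Pi_0f\|^2+r_{n,0}(u_\alpha)+\V_{n,0}(\beta)\big\}=\big(\tfrac z2+o(1)\big)\sqrt m=\big(\tfrac13+o(1)\big)\,n\|f-f_0\|^2 .
\]
Since $1+\gamma<3$, the first property holds too.
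\EndProof

\end{document}
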